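# A Short Proof of the SOUP Clustering Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-soft clustering describes each cell as a mixture of $K$ cell types, with some cells belonging purely to one type. The SOUP clustering theorem of Zhu, Lei, Devlin and Roeder concerns the population similarity matrix of this model under isotropic noise. If the cluster centers are linearly independent and every type has known pure cells, it says that a least squares fit of the leading eigenvectors on those cells has a unique solution, and that this solution recovers all memberships. We prove the theorem by restricting a single matrix identity twice: the columns of $K$ pure cells give recovery, and then their rows give uniqueness. No matrix square root, inversion of eigenvalues, exact rank computation or Hessian is needed. The same two restrictions prove the accompanying identifiability theorem.

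## 1 Introduction

A sample of developing tissue contains cells of settled types alongside cells that lie between types. The SOUP algorithm of Zhu et al. (2018) handles both. It locates the settled, or *pure*, cells, regresses their labels on the leading eigenvectors of a similarity matrix, and applies the fitted map to every cell. The main theorem of that paper (Theorem 2, "SOUP clustering") states that the regression is exact at the population level, given the pure cells of each type and linearly independent cluster centers.

The original proof compares two square-root factorizations and then examines a Hessian. Shorter arguments can be taken from the network literature (Mao et al., 2021; Jin et al., 2024). They express the eigenvectors in terms of the memberships, which requires dividing by eigenvalues, and they must then show that this relation can be inverted.

The theorem, however, asks for the memberships in terms of the eigenvectors, and this is the easier direction. Up to an invertible factor, the membership matrix is a set of $K$ columns of the noise-free similarity matrix. It therefore lies in the span of the leading eigenvectors. Invertibility of the coefficient matrix is then a consequence, and needs no argument of its own.

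We first state the results, which need only one pure cell per type where the original statements assume two. Next, we compare the argument step by step with its closest predecessors. Complete proofs are in Section S1. They use only the spectral theorem and elementary matrix algebra.

## 2 Method

### 2.1 Background

Let $\Theta\in\mathbb R^{n\times K}$ hold the memberships of $n$ cells in $K$ clusters, and let the columns of $C\in\mathbb R^{p\times K}$ be the cluster centers. The expression data are $X=\Theta C^T+E$, where $\mathbb E[E]=0$ and $\mathbb E[EE^T]=\sigma^2I_n$. The population similarity matrix is therefore

$$
A:=\mathbb E[XX^T]=P+\sigma^2I_n,\qquad P=\Theta Z\Theta^T,\qquad Z=C^TC. \tag{1}
$$

Cell $i$ is *pure* for cluster $k$ if row $i$ of $\Theta$ is the $k$th coordinate vector, and $\mathcal I$ denotes the set of all pure cells. We write $M_{J\cdot}$ and $M_{\cdot J}$ for the rows and the columns of a matrix $M$ indexed by $J$. The *top $K$ eigenvectors* of $A$ are the first $K$ vectors of any orthonormal eigenbasis arranged by nonincreasing eigenvalue.

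The matrix $P$ has the same form as the edge probability matrix of a mixed-membership stochastic block model. For that model it is well known that the leading eigenvectors $V$ satisfy $V=\Theta F$ with $F$ invertible (Mao et al., 2017, 2021; Panov et al., 2017; Jin et al., 2024). The closest argument to ours, and the shortest earlier one that we know, is Lemma 2.3 of Mao et al. (2021). Chen and Gu (2023, Proposition 1) give a version for rectangular matrices. The closed form in Theorem 2 below is thus known. In topic modeling, Arora et al. (2012, Section 3.1) read a factor directly from the anchor-word rows of a co-occurrence matrix. We borrow that device in eq. (2).

Identifiability from pure individuals is also well established, usually through the geometry of a cone or simplex (Donoho and Stodden, 2003; Mao et al., 2021; van Waaij, 2022). Zhu et al. (2018) refer for it to Theorem 2 of Bing et al. (2017). That result allows signed loadings and unequal noise variances, but assumes $|Z_{kl}|<\min(Z_{kk},Z_{ll})$ for $k\ne l$. Full rank does not imply this condition, as $Z=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$ shows, so we include a direct proof. Its last step is the familiar argument that a stochastic matrix with a stochastic inverse is a permutation matrix.

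### 2.2 Restriction to pure cells

The assumptions are:

- **(a)** the rows of $\Theta$ are nonnegative and sum to one;
- **(b)** every cluster has at least one pure cell;
- **(c)** $Z$ is invertible.

Zhu et al. (2018) assume (a), (c) and two pure cells per cluster. This implies both (b) and $K<n$, so the following statements contain their Theorems 1 and 2.

**Theorem 1 (Identifiability).** *Suppose that $(K,\Theta,Z,\sigma^2)$ and $(K',\Theta',Z',\sigma'^2)$ give the same matrix $A$ in model (1), that both satisfy (a)–(c), and that $K,K'<n$. Then $K'=K$, $\sigma'^2=\sigma^2$, and there is a permutation matrix $S$ with $\Theta'=\Theta S$ and $Z'=S^TZS$.*

The proofs of this theorem and the next are independent of each other, but they share two steps.

**Keep the pure columns** By (b), we can list one pure cell from each cluster, in cluster order, as $J=(j_1,\dots,j_K)$. Then

$$
\Theta_{J\cdot}=I_K,\qquad\text{and hence}\qquad P_{\cdot J}=\Theta Z(\Theta_{J\cdot})^T=\Theta Z. \tag{2}
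$$

So any factorization $P=UH$ gives $\Theta=UQ$, with $Q=H_{\cdot J}Z^{-1}$.

**Keep the pure rows** On the rows $J$, the equation $\Theta=UQ$ reads $I_K=U_{J\cdot}Q$. If $U$ has $K$ columns, this determines $Q$. A competing membership matrix in the role of $U$ leads to Theorem 1, and the eigenvectors in that role give the main result.

**Theorem 2 (SOUP clustering).** *Assume model (1) with (b) and (c), and let the columns of $V\in\mathbb R^{n\times K}$ be the top $K$ eigenvectors of $A$. Then*

$$
\|\Theta_{\mathcal I\cdot}-V_{\mathcal I\cdot}Q\|_F^2,\qquad Q\in\mathbb R^{K\times K}, \tag{3}
$$

*has exactly one minimizer $Q^*$. It satisfies $\Theta=VQ^*$ and equals $(V_{J\cdot})^{-1}$.*

## 3 Comparison of Proofs

Let $D$ be the diagonal matrix of the $K$ largest eigenvalues of $P$. We describe three earlier arguments in our notation. The last two were written for networks, and yield Theorem 2 once the shift by $\sigma^2I_n$ and the least squares step are added.

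- **Zhu et al. (2018)** form the factors $\Theta Z^{1/2}$ and $VD^{1/2}$ of $P$. They cite a result relating such factors by a $K\times K$ matrix, and solve for $\Theta$. Uniqueness comes from positive definiteness of the Hessian of (3).

- **Jin et al. (2024)** show that $\Theta$, and then $P$, has rank exactly $K$. Dividing the eigenvector equations by the nonzero eigenvalues places $V$ in the column space of $\Theta$. A comparison of dimensions reverses the inclusion.

- **Mao et al. (2021)** use three calculations:

$$
\begin{aligned}
&\text{(i)}&& V_{J\cdot}D(V_{J\cdot})^T=Z,\quad\text{so } V_{J\cdot}\text{ is invertible};\\
&\text{(ii)}&& V_{J\cdot}DV^T=Z\Theta^T;\\
&\text{(iii)}&& V=PVD^{-1}=\Theta Z\Theta^TVD^{-1}=\Theta V_{J\cdot}DV^TVD^{-1}=\Theta V_{J\cdot}.
\end{aligned}
$$

Our proof makes only calculation (ii), transposed. Canceling $Z$ there already gives $\Theta=VQ^*$, so (iii) is unnecessary. The zero-residual equation for (3) then exhibits the inverse of $V_{J\cdot}$, so (i) is unnecessary too. At no point do we have to show that an eigenvalue is nonzero or that two subspaces are equal.

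To see that these steps are really absent, suppose that $V$ contains more than $K$ leading eigenvectors. Then $D$ is singular and the intermediate relation $V=\Theta F$ of the network arguments is false. Our derivation of $\Theta=VQ^*$ holds unchanged, since only the uniqueness step needs exactly $K$ columns.

## 4 Discussion

The SOUP clustering theorem follows from reading the spectral decomposition of $P$ on the columns, and then on the rows, of $K$ pure cells. The earlier proofs were already short, and the ingredients used here are standard. The contribution is that proving the inclusion in the direction the theorem asks for removes most of the remaining steps, and that the same argument gives identifiability.

Like the original, Theorem 2 concerns the population matrix and takes the pure cells and their labels as given. Finding those cells by purity scores is the subject of a separate result under an additional assumption (Zhu et al., 2018, Theorem S1), which is neither used nor reproved here.

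# Supporting Information

## S1 Theorems and proofs

In model (1), the matrix $P=(\Theta C^T)(\Theta C^T)^T$ is positive semidefinite. Its rank is at most $K$, because $\Theta$ has $K$ columns.

**Proof of Theorem 1.** Since $K<n$, the smallest eigenvalue of $P$ is zero, so the smallest eigenvalue of $A$ is $\sigma^2$. The same holds for $\sigma'^2$. The two parameter sets therefore share $\sigma^2$ and $P$.

By symmetry, assume $K\le K'$. Choose lists of pure cells $J$ for $\Theta$ and $J'$ for $\Theta'$, as in (2). The columns $J'$ of $P$ give $\Theta'Z'=\Theta Z(\Theta_{J'\cdot})^T$. As $Z'$ is invertible, $\Theta'=\Theta S$ for some $S\in\mathbb R^{K\times K'}$. The rows $J$ and $J'$ of this equation are

$$
S=\Theta'_{J\cdot},\qquad \Theta_{J'\cdot}S=I_{K'}.
$$

By the first identity and (a), each row of $S$ is a probability vector, so no entry exceeds 1. By the diagonal of the second identity and (a), each column of $S$ has a weighted average equal to 1, and hence contains a 1. A row containing a 1 is zero elsewhere, so these $K'$ entries occupy distinct rows. Thus $K=K'$ and $S$ is a permutation matrix. Finally, $\Theta_{J'\cdot}=S^{-1}=S^T$, and the $J'\times J'$ block of $P$ gives $Z'=S^TZS$. ∎

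**Proof of Theorem 2.** The matrix $P=A-\sigma^2I_n$ has the same ordered eigenbases as $A$. It is positive semidefinite of rank at most $K$, so its eigenvalues after the $K$th vanish, and

$$
\Theta Z\Theta^T=VDV^T
$$

for a diagonal matrix $D$. Keep the columns $J$. Since $\Theta_{J\cdot}=I_K$, this gives $\Theta Z=VD(V_{J\cdot})^T$, that is,

$$
\Theta=VQ^*,\qquad Q^*:=D(V_{J\cdot})^TZ^{-1}.
$$

Hence (3) vanishes at $Q^*$, and its minimizers are exactly the solutions of $V_{\mathcal I\cdot}Q=\Theta_{\mathcal I\cdot}$. Now keep the rows $J$, which belong to $\mathcal I$. Every minimizer satisfies $V_{J\cdot}Q=I_K$, and so equals the inverse of the square matrix $V_{J\cdot}$. The minimizer is therefore unique. ∎
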